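# Stable Admission in Online Coalition Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents arrive one by one and must be placed in coalitions irrevocably, most notions of stability cannot be guaranteed. We ask how many agents can be accommodated if arrivals may be rejected, but the admitted agents must always be partitioned stably. We study symmetric additively separable hedonic games with a known number $n$ of agents, where each arrival reveals its utilities for all earlier arrivals. A randomized algorithm admits every agent with probability exactly $1/H_n\sim 1/\ln n$. It maintains contractual Nash stability in all such games, and Nash and strict core stability in appreciation-of-friends games. This probability is optimal up to a constant factor, and for Nash stability up to a factor of $1+o(1)$. In contrast, for utilities $\pm1$, every algorithm that maintains individual or core stability admits at most 108 agents in expectation on some instance, however large $n$ is.

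## 1 Introduction

Hedonic games model agents who split into groups and care only about the members of their own group (Drèze and Greenberg, 1980). A basic requirement is stability: nobody should be both willing and permitted to move. In many organizations, the groups grow over time, and each newcomer is placed before later ones are known.

Bullinger and Romen (2024) investigated whether stability can be achieved in this setting. They considered seven solution concepts in five classes of additively separable hedonic games. In 10 of the 35 cases, a deterministic algorithm maintains stability throughout. In the other 25, no randomized algorithm succeeds with probability bounded away from zero, even in symmetric games.

Their model obliges the algorithm to accept everyone. A company, however, can decline an applicant whose arrival would unsettle its teams. Stability is then always attainable, and the question becomes its price. *If stability has to be certain, what chance of admission can each agent be promised?*

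The known impossibility results do not answer this. In the hard instances for individual stability, for example, it suffices to reject the last two agents.

We determine the optimal admission probability up to a constant factor in 23 of the 25 cases, for symmetric games with a known number of agents. Table 1 gives an overview.

| | strict | FENG | FEG | AFG | AEG |
|---|---|---|---|---|---|
| Utility values | $\mathbb Q\setminus\{0\}$ | $\{1,0,-1\}$ | $\{1,-1\}$ | $\{n,-1\}$ | $\{1,-n\}$ |
| Nash | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\sim 1/\ln n$ | $\Theta(1/n)$ |
| Individual | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Omega(1/\log n)$ † | $\Theta(1/n)$ |
| Contractual Nash | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ | 1 | $\Theta(1/\log n)$ | 1 |
| Contractual individual | 1 | $\Theta(1/\log n)$ | 1 | 1 | 1 |
| Strict core | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/\log n)$ | $\Theta(1/n)$ |
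| Core | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/\log n)$ | $\Theta(1/n)$ |
| Pareto optimality | 1 | $O(1/\log n)$ † | 1 | 1 | 1 |

*Table 1: The best admission probability that can be promised to every agent in symmetric games. The same bounds hold for the expected fraction of admitted agents. Entries equal to 1 are due to Bullinger and Romen (2024). The logarithmic entries follow from Theorems 4.3–4.5, and the entries $\Theta(1/n)$ from Theorem 4.6. We have no matching bound for the entries marked †.*

The 23 cases fall into two very different groups. In one, randomization admits about $n/\log n$ agents, while deterministic algorithms can be held to three. In the other, even randomized algorithms can be held to a constant number.

## 2 Related Work

Bogomolnaia and Jackson (2002) introduced additively separable hedonic games and showed that symmetric ones have Nash-stable partitions. Dimitrov et al. (2006) showed that appreciation-of-friends games have a nonempty strict core, using the components of the friendship graph. In these cases an offline planner rejects nobody, so our bounds are also bounds on the competitive ratio for the number of admitted agents.

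Online coalition formation has mostly been studied for social welfare (Flammini et al., 2021; Bullinger and Romen, 2023; Bullinger et al., 2025). There, leaving an agent alone serves as a rejection. For stability it does not, because an agent who is alone can deviate and can attract others. The closest work is that of Bullinger and Romen (2024), and Lemma 4.1 adapts their three-agent examples.

Accepting or rejecting vertices on arrival is familiar from online independent set and induced subgraph problems (Halldórsson et al., 2002; Komm et al., 2015). Theorem 4.6 uses a standard device from that area: whether a vertex is adjacent to all later ones is hidden until it has been handled.

Sampling at a random scale to hit an unknown set exactly once is also classical. It appears in complexity theory (Valiant and Vazirani, 1986), radio broadcasting (Bar-Yehuda et al., 1992), and unique coverage (Demaine et al., 2006). Our algorithm applies this idea to sets that grow along friendships, which prevents any two coalitions from becoming linked.

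## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{k\in[n]}1/k$.

### 3.1 Additively Separable Hedonic Games

A symmetric *additively separable hedonic game* (ASHG) on the agents $[n]$ is given by rational utilities $u(i,j)=u(j,i)$, with $u(i,i)=0$. Agent $i$ values a coalition $C\ni i$ at $\sum_{j\in C}u(i,j)$. The coalition of $i$ in a partition $\pi$ is $\pi(i)$. Two agents are *friends* if their utility is positive and *enemies* if it is negative. All games in this paper are symmetric.

Restricting the utilities between distinct agents as in Table 1 gives *strict* games, *friends-enemies-and-neutrals games* (FENGs), *friends-and-enemies games* (FEGs), *appreciation-of-friends games* (AFGs), and *aversion-to-enemies games* (AEGs). In an AFG, a coalition with more friends is always strictly better.

### 3.2 Solution Concepts

A *Nash deviation* is a move of one agent to another coalition, or to a new singleton, that strictly increases their utility. It is *individual* if it harms nobody in the joined coalition, and *contractual* if it harms nobody in the abandoned one. A partition is

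- *Nash-stable* (NS) if there is no Nash deviation,
- *individually stable* (IS) if there is no individual deviation,
- *contractually Nash-stable* (CNS) if there is no contractual deviation, and
- *contractually individually stable* (CIS) if no deviation is both individual and contractual.

A partition is in the *core* (CR) if no nonempty coalition is strictly preferred by all its members. It is in the *strict core* (SCR) if no coalition is weakly preferred by all its members and strictly by one. It is *Pareto-optimal* (PO) if no partition is weakly better for all agents and strictly better for one.

NS implies IS and CNS, and SCR implies IS, CR, and PO. Each of IS, CNS, and PO implies CIS. Under every one of these concepts, the following holds:

> $(*)$ In a strict game, an agent with no friend in their coalition is alone.

Otherwise, that agent would gain by leaving and would harm nobody.

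### 3.3 Online Coalition Formation with Admission

The agents arrive in the order $1,\dots,n$, and the algorithm knows $n$. In step $t$, it learns $u(s,t)$ for all $s<t$, including rejected agents $s$. It then irrevocably rejects $t$, or admits $t$ to an existing or a new coalition. The game is fixed before the algorithm makes its random choices.

For a solution concept $\alpha$, an algorithm is *$\alpha$-safe* on a class of games if, on every game of the class and with probability one, its partition after every step satisfies $\alpha$ in the game restricted to the admitted agents. For a fixed class, the *admission guarantee* is

$$p_\alpha(n)=\sup_{\mathit{ALG}\ \alpha\text{-safe}}\ \inf_G\ \min_{t\in[n]}\ \mathbb P(\mathit{ALG}\text{ admits }t\text{ in }G).$$

Replacing the minimum by the average over $t$ defines $\bar p_\alpha(n)$. Admitting one uniformly random agent shows that $1/n\le p_\alpha(n)\le\bar p_\alpha(n)$.

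We bound $p_\alpha$ from below and $\bar p_\alpha$ from above. Upper bounds carry over to stronger concepts and larger classes. Each is proved for a class with finitely many $n$-agent games, on which a safe randomized algorithm is a distribution over safe deterministic ones. By the principle of Yao (1977), it therefore suffices to analyze safe deterministic algorithms on a random game.

## 4 Results

### 4.1 Contractual Nash Stability and Contractual Individual Stability

We first isolate the situations in which a newcomer cannot be admitted. The argument for AFGs also applies to the core, so we include it here.

**Lemma 4.1.** *Suppose that admitting $v$ changes the partition from $\pi$ to $\pi'$. Let $T$ be a set of previously admitted agents.*

1. *In an AFG, suppose that the agents of $T$ are friends of $v$ and alone in $\pi$, and that no coalition of $\pi$ contains two friends of $v$. If $\pi'$ satisfies CNS or CR, then $|T|\le2$.*
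2. *In a FENG, suppose that the agents of $T$ have utility zero for all previously admitted agents and nonzero utility for $v$. If $\pi'$ is CIS, then the friends of $v$ in $T$ are exactly $T\cap\pi'(v)$.*

*Proof.* For the first part, assume $|T|\ge3$. Then two agents $r,r'\in T$ are still alone in $\pi'$, and $v$ has at most one friend in $\pi'(v)$. All three strictly prefer $\{v,r,r'\}$. Moreover, $r$ has a contractual deviation to $\pi'(v)$.

For the second part, a friend of $v$ in $T\setminus\pi'(v)$ gains by joining $\pi'(v)$, and an enemy of $v$ in $T\cap\pi'(v)$ gains by leaving to be alone. Neither move harms anybody. ∎

Consequently, rejections are of little use to deterministic algorithms.

**Proposition 4.2.** *Every deterministic algorithm that is CNS-safe or CR-safe on symmetric AFGs, or CIS-safe on symmetric FENGs, admits at most three agents on some game of that class.*

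*Proof.* For AFGs, present mutual enemies until three are admitted. These are alone by $(*)$. Make every later agent a friend of exactly these three.

For FENGs, present agents with zero utilities until two are admitted. If these share a coalition, give every later agent the utilities $1$ and $-1$ for them. Otherwise, give every later agent utility $1$ for both.

In either case, Lemma 4.1 forbids further admissions. ∎

Randomization changes the picture. The obstacle above is a newcomer who links previously unrelated agents. Our algorithm traces every agent back to the origins of their friendships and admits them if exactly one origin was selected in advance.

**Theorem 4.3.** *There is a randomized online algorithm that admits every agent of every symmetric ASHG with probability exactly $1/H_n$. It is CNS-safe on all symmetric ASHGs, and NS-safe and SCR-safe on symmetric AFGs.*

*Proof.* Consider the following algorithm.

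> **Algorithm 1.**
>
> Draw $k\in[n]$ with probability $1/(kH_n)$, and then a uniformly random $k$-element set $S\subseteq[n]$.
>
> For $t=1,\dots,n$:
> 1. If $t$ has no earlier friend, set $R(t)=\{t\}$. Otherwise, let $R(t)$ be the union of the sets $R(s)$ over all earlier friends $s$ of $t$, admitted or not.
> 2. If $R(t)\cap S$ is a singleton $\{r\}$, admit $t$ to the coalition labeled $r$, creating it if necessary. Otherwise, reject $t$.

**Claim 1.** *Every nonempty $R\subseteq[n]$ satisfies $\mathbb P(|R\cap S|=1)=1/H_n$.*

*Proof.* Let $S_k$ consist of the first $k$ entries of a uniformly random permutation of $[n]$. The first entry from $R$ is at position $k$ exactly if $|R\cap S_k|=1$ and this element comes last in $S_k$. This has probability $\frac1k\mathbb P(|R\cap S_k|=1)$. These probabilities sum to one over $k\in[n]$, and dividing by $H_n$ gives the claim. ◁

The sets $R(t)$ are nonempty and do not depend on $S$. Hence every agent is admitted with probability $1/H_n$.

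**Claim 2.** *After every step, the coalitions are the connected components of the friendship graph on the admitted agents.*

*Proof.* If $s<t$ are admitted friends, then $R(s)\subseteq R(t)$, so they have the same label. Conversely, let $t$ be admitted with label $r\ne t$. Some earlier friend $s$ satisfies $r\in R(s)\subseteq R(t)$. Then $R(s)\cap S=\{r\}$, so $s$ was admitted with label $r$. Iterating gives a path from $t$ to $r$ inside the coalition. ◁

An agent who is not alone therefore has a friend who objects to their departure. An agent who is alone has no admitted friend and cannot gain by moving. This proves CNS.

For AFGs, we use the argument of Dimitrov et al. (2006). Every agent is with all their admitted friends, so there is no Nash deviation. A coalition weakly preferred by all its members must contain all their admitted friends, and is thus a union of components. If it is one component, nobody gains. If it consists of several, everybody loses. This proves SCR. ∎

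Knowledge of $n$ is a convenience here. One can instead draw $j\ge1$ with probability $1/(j(j+1))$ and put each agent in $S$ independently with probability $2^{-j}$. Given $j=\lceil\log_2|R(t)|\rceil+1$, agent $t$ is admitted with constant probability. Overall, $t$ is then admitted with probability $\Omega(1/\log^2(t+1))$.

We next show that the logarithmic loss is necessary. The instance has $\Theta(\log n)$ levels of equal size. Admitted agents without admitted acquaintances obstruct later levels, and their effect at least doubles from one level to the next. While this effect is small, few agents can have been admitted. Once it is large, few more can be.

**Theorem 4.4.** *For symmetric AFGs, $\bar p_{\mathrm{CNS}}(n)$ and $\bar p_{\mathrm{CR}}(n)$ are $O(1/\log n)$. For symmetric FENGs, $\bar p_{\mathrm{CIS}}(n)=O(1/\log n)$.*

*Proof.* Let $n$ be large, and set

$$K=\lfloor(\log_2n)/20\rfloor,\qquad M=\lfloor\sqrt{n/K}\rfloor,\qquad D=8^K\le n^{3/20}.$$

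Define $d_1=1$ and, for $\delta\ge2$,

$$d_\delta=2\sum_{j=1}^{\delta-1}d_jd_{\delta-j}.\tag{1}$$

Then $d_\delta$ is $2^{\delta-1}$ times the $(\delta-1)$-st Catalan number. In particular, $d_\delta\le8^{\delta-1}$ and $1+2\sum_{\delta\le K}d_\delta\le D$. Also, (1) gives $d_{\delta+1}\ge2d_\delta$.

The game has levels $L_1,\dots,L_K$, each consisting of $M$ *batches* of $M$ agents. They arrive level by level and batch by batch. For every $i<k$, each batch of $L_k$ makes $d_{k-i}$ uniform draws from $L_i$, all independently. The agents drawn are the *contacts* of the batch.

- In the AFG, all members of a batch are friends of all its contacts. All other utilities are $-1$.
- In the FENG, each pair of a batch and one of its contacts receives an independent uniform sign. This sign is the utility between the contact and every member of the batch. All other utilities are $0$.

The remaining $n-KM^2=o(n/K)$ agents arrive last.

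A batch *reaches* itself and every batch reached by the batch of one of its contacts. Call a batch $B$ *regular* if

- (R1) no contact of $B$ is a contact of an earlier batch, and
- (R2) the batches hit by two different draws of $B$ never reach a common batch.

**Claim 3.** *The expected number of agents in irregular batches is $o(n/K)$.*

*Proof.* A batch $B$ makes at most $D$ draws, and earlier batches make at most $KMD$ in total. Thus (R1) fails with probability at most $KD^2/M$.

The number $c_\delta$ of chains of draws that descend $\delta$ levels from $B$ satisfies $c_\delta=d_\delta+\sum_{j<\delta}d_jc_{\delta-j}$. By induction and (1), $c_\delta\le2d_\delta$. Reveal the draws recursively from $B$, stopping if a batch is hit twice. At most $D$ draws are revealed, and each hits a previously seen batch with probability at most $D/M$. Thus (R2) fails with probability at most $D^2/M$. Finally, $(K+1)D^2/M=o(1/K)$. ◁

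Fix a safe deterministic algorithm. Call an admitted agent a *root* if no contact of their batch is admitted.

**Claim 4.** *Condition on everything before batch $B$ and on its draws. If $B$ is regular and $h$ of its draws are roots, then some member of $B$ is admitted with probability at most $2(3/4)^h$.*

*Proof.* By (R2), these draws form a set $T$ of $h$ distinct agents. Consider the moment just before a first member $v$ of $B$ is admitted. The partition is still the one that existed before $B$ arrived.

In the AFG, (R1) implies that the agents of $T$ have no admitted friend, so they are alone by $(*)$. Again by $(*)$, every agent who joined an existing coalition had a contact of their batch in it. Hence the batch of each member of a coalition reaches the batch of its first member. By (R2), no coalition contains two contacts of $B$. Lemma 4.1 now gives $h\le2$, and in that case the claimed bound exceeds one.

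In the FENG, (R1) implies that the agents of $T$ have utility zero for all admitted agents. By Lemma 4.1, the set of agents in $T$ with a positive sign must be empty or be the intersection of $T$ with an existing coalition. There are at most $h+1$ such sets, and they are determined before the signs are drawn. The probability is thus at most $(h+1)2^{-h}\le2(3/4)^h$. ◁

Let $a_k$ be the fraction of $L_k$ that is admitted, and let $\rho_k$ be the fraction of $L_k$ that consists of roots. For $k\le K+1$, put

$$z_k=\sum_{i<k}d_{k-i}\rho_i.$$

Since $d_1=1$ and $d_{\delta+1}\ge 2d_\delta$,

$$z_{k+1}\ge\rho_k+2z_k.\tag{2}$$

**Claim 5.** *With probability $1-o(1/K)$, all $k\in[K]$ satisfy $a_k\le z_{k+1}+1/K$.*

*Proof.* Given the levels before $L_k$, each batch of $L_k$ independently has an admitted contact with probability at most $\sum_{j<k}d_{k-j}a_j$. Admitted agents in all other batches are roots. Let $\eta=1/(KD)$ and $\rho'_k=\rho_k+\eta$. By Hoeffding's inequality, except with probability $Ke^{-2\eta^2M}=o(1/K)$,

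$$a_k\le\rho'_k+\sum_{j<k}d_{k-j}a_j\qquad\text{for all }k.$$

By induction, this implies $a_k\le\rho'_k+2\sum_{i<k}d_{k-i}\rho'_i$. Indeed, the induction hypothesis and (1) give

$$\sum_{j<k}d_{k-j}a_j\le\sum_{i<k}\rho'_i\Big(d_{k-i}+2\sum_{i<j<k}d_{k-j}d_{j-i}\Big)\le2\sum_{i<k}d_{k-i}\rho'_i.$$

Hence $a_k\le\rho_k+2z_k+\eta D$, and the claim follows from (2). ◁

Call level $k$ *low* if $z_k<1$ and *high* otherwise. By (2), the low levels form an initial segment $1,\dots,k^*$, and $\sum_{k<k^*}z_{k+1}\le2z_{k^*}<2$. We use Claim 5 for $k<k^*$, together with $a_{k^*}\le1$. The expected sum of $a_k$ over the low levels is then at most $4+o(1)$.

For the high levels, condition on everything before $L_k$, which determines $z_k$. The number $h$ of roots drawn by a batch of $L_k$ satisfies

$$\mathbb E\big[(3/4)^h\big]=\prod_{i<k}(1-\rho_i/4)^{d_{k-i}}\le e^{-z_k/4}.$$

By Claim 4, regular batches contribute at most $2e^{-z_k/4}$ to $a_k$ in conditional expectation. By (2), the sum of these bounds over the high levels is always at most $\sum_{j\ge0}2e^{-2^j/4}<4$.

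Together with Claim 3, the expected number of admitted agents is at most $8M^2+o(n/K)=O(n/\log n)$. ∎

### 4.2 Nash Stability

For Nash stability in AFGs, Algorithm 1 even attains the optimal leading constant. In the hard instance, every agent befriends all newcomers from a hidden moment onward. An algorithm can admit many agents only between two such moments.

**Theorem 4.5.** *For symmetric AFGs, both $p_{\mathrm{NS}}(n)$ and $\bar p_{\mathrm{NS}}(n)$ equal $(1+o(1))/\ln n$.*

*Proof.* By Theorem 4.3, it suffices to prove the upper bound. Let $q_1=(\ln n)^2/n$ and $q_n=(\ln n)^{-3}$. Interpolate by $q_t=q_1e^{\gamma(t-1)}$, so that $\gamma=(1+o(1))(\ln n)/n$.

Every agent $s$ receives an independent exponential *threshold* $\xi_s$ with mean one. Call $s$ *active* in step $t$ if $s<t$ and $\xi_s\le q_t$. The earlier friends of $t$ are exactly the agents active in step $t$. Note that the decision on $s$ is independent of $\xi_s$.

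Fix an NS-safe deterministic algorithm. Let $\tau$ be the first step in which an admitted agent is active. Call the agents admitted before step $\tau$ *pioneers*, and let $m$ be their number. Let $\tau'\ge\tau$ be the first step at whose beginning some coalition contains two active agents. If either step does not exist, its value is $\infty$.

**Claim 6.** *In expectation, $O(n/\ln^2n)$ agents are admitted before step $\tau'$.*

*Proof.* Call an agent *quick* if their threshold is at most $q_1$. A quick agent is active from the next step on, so only the last pioneer can be quick.

An agent admitted in a step $t\ge\tau$ has an admitted friend. By Nash stability, they must join a coalition containing an active agent. Among the agents admitted in steps $\tau\le t<\tau'$, therefore, only the last can be quick.

At most two quick agents are thus admitted before $\tau'$. The event that $t<\tau'$ and $t$ is admitted is independent of $\xi_t$. The expected number of admissions is therefore at most $2/(1-e^{-q_1})$. ◁

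If $\tau'\le n$, let $P$ be the set of pioneers who are inactive in step $\tau'$.

**Claim 7.** *From the first step in which a member of $P$ is active, nobody is admitted.*

*Proof.* An inactive pioneer has no admitted friend and is alone by $(*)$. Suppose that $r\in P$ has become active, and let $t$ be the first agent admitted from then on. If $t$ does not join $\{r\}$, then $r$ gains by joining $t$. If $t$ does join $\{r\}$, then $t$ gains by moving to the coalition with two active agents. ◁

Let $X$ and $Y$ be independent exponential variables with mean one, and define the decreasing function $g(w)=\mathbb E\ln(1+Y/w)$. Condition on the utilities revealed up to step $\tau'$, and suppose that $P\neq\emptyset$. By memorylessness, the smallest threshold in $P$ is distributed as $q_{\tau'}+Y/|P|$. By Claim 7, the expected number of admissions from step $\tau'$ on is at most

$$1+g(|P|q_{\tau'})/\gamma.\tag{3}$$

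It remains to bound $|P|q_{\tau'}$ from below. We may generate each threshold just after the decision on its agent. We take the thresholds from one i.i.d. sequence for admitted agents and from an independent one for rejected agents.

Let $\varepsilon=1/\ln n$, and consider the fraction of entries at most $q_n$ in a prefix of the first sequence. These fractions form a backward martingale with mean at most $q_n$. By Doob's maximal inequality, one of them exceeds $\varepsilon$ with probability at most $q_n/\varepsilon=1/\ln^2n$. The pioneers use a prefix of this sequence. Hence the runs with $|P|<(1-\varepsilon)m$ contribute at most $n/\ln^2n$ admissions in expectation. In all other runs with $\tau'\le n$,

$$|P|q_{\tau'}\ge(1-\varepsilon)\,mq_\tau.\tag{4}$$

Now fix the sequence for rejected agents. As long as no admitted agent is active, the algorithm follows one fixed run. Let $m_t$ be the number of agents it admits before step $t$ in this run. Then $m_tq_t$ is nondecreasing, and $\mathbb P(\tau>t)=e^{-m_tq_t}$. Thus $\tau$ is distributed as the first $t$ with $m_tq_t\ge X$. Since $m=m_\tau$,

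$$\mathbb E\big[g((1-\varepsilon)mq_\tau)\,\mathbf 1_{\tau\le n}\big]\le\mathbb E\ln\Big(1+\frac{Y}{(1-\varepsilon)X}\Big)\le\ln\frac1{1-\varepsilon}+\mathbb E\ln\frac{X+Y}{X}=1+o(1).$$

The last step uses that $X/(X+Y)$ is uniform on $(0,1)$. Combining this with (3), (4), and Claim 6, the expected number of admitted agents is at most $(1+o(1))\,n/\ln n$. ∎

### 4.3 Individual Stability and Group Stability

In AFGs, Algorithm 1 is safe for every concept we consider. This relies on one friend outweighing many enemies. If the ratio between the positive and the negative utility is bounded, then so is the number of agents that can be admitted.

**Theorem 4.6.** *Let $x,y>0$. For every randomized algorithm that is IS-safe or CR-safe on symmetric games with utilities in $\{x,-y\}$, there is such a game in which it admits at most $12(2+x/y)^2$ agents in expectation. For FEGs and AEGs, this is at most 108.*

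*Proof.* Every agent is independently *sociable* or *hostile*, with probability $1/2$ each. A sociable agent has utility $x$ with all later agents, and a hostile agent has utility $-y$ with all later agents.

Fix a safe deterministic algorithm, and let $A$ be the number of sociable agents it admits. The decision on an agent is independent of their type, so the expected number of admitted agents is $2\mathbb E[A]$. With $c=2+x/y$, we show that $\mathbb E[A]\le6c^2$.

Under both concepts, all admitted agents have nonnegative utility. A coalition whose first member is hostile is therefore a singleton. Let $C_1,C_2,\dots$ be the other coalitions of the final partition, in order of creation. They contain all admitted sociable agents, and there are at most $A$ of them.

Let $\ell_j\ge1$ be the length of the initial run of sociable members of $C_j$. If $C_j$ has a hostile member, the first one has utility $x\ell_j-y(|C_j|-\ell_j-1)\ge0$. Otherwise, $|C_j|=\ell_j$. In both cases,

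$$|C_j|\le c\,\ell_j.\tag{5}$$

Every agent added to $C_j$ is hostile with probability $1/2$, independently of the past. Given that $C_j$ is created, we thus have $\mathbb P(\ell_j\ge i)\le2^{1-i}$, and hence

$$\mathbb E\big[\ell_j^2\mid C_j\text{ is created}\big]\le6.\tag{6}$$

*Individual stability.* The first member of $C_j$ is sociable and arrived before all members of $C_{j+1}$. This agent would be welcome in $C_{j+1}$ and would obtain $x|C_{j+1}|$ there. Their current utility is at most $x(|C_j|-1)$, so $|C_1|>|C_2|>\cdots$. If $A\ge1$, it follows that $A\le|C_1|^2\le c^2\ell_1^2$. By (6), $\mathbb E[A]\le6c^2$.

*Core.* Suppose that $A\ge1$. Together, the admitted sociable agents would each obtain $x(A-1)$. One of them must already have this much utility, and so belongs to a coalition of size at least $A$. By (5), $A\le c\,(\sum_j\ell_j^2)^{1/2}$. By (6), $\mathbb E\sum_j\ell_j^2\le6\,\mathbb E[A]$. Jensen's inequality gives $\mathbb E[A]\le c\sqrt{6\,\mathbb E[A]}$, that is, $\mathbb E[A]\le6c^2$. ∎

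This loss is caused by ignorance of the future. An algorithm that knew the types could admit all sociable agents to one coalition, or all hostile agents as singletons. One of these options admits at least $n/2$ agents, and both satisfy every solution concept after every step.

## 5 Conclusion

We have measured the cost of online stability in symmetric games by the rejections it forces. Contractual Nash stability in general, and Nash and core stability in AFGs, cost a logarithmic factor. One algorithm attains all these bounds while giving every agent the same chance of admission. For individual and core stability in FEGs and AEGs, the best algorithm is only a constant factor better than admitting a single random agent.

Two entries of Table 1 remain open. We do not know whether individual stability in AFGs permits a guarantee of higher order than $1/\log n$, or whether Pareto optimality in FENGs permits one of order $1/\log n$. In addition, Algorithm 1 uses the friendships of rejected agents. It would be interesting to know whether its guarantee can be achieved when only utilities for admitted agents are revealed.
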